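# On Second-Order Cone and Small-Block Semidefinite Representations for Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how large the matrix blocks must be in an exact conic formulation of a convex polynomial program, such as a subproblem produced by a difference-of-convex (DC) decomposition. First, we prove that every convex polynomial of degree at most 14, in any number of variables, has a second-order cone representable epigraph. Second, for arbitrary degree $d$, we prove that linear matrix inequalities of size $O(\log d)$ suffice, with an absolute constant. Neither SOS-convexity nor positive curvature is assumed. The same bounds hold for smooth semialgebraic convex bodies whose tangent lines have contact order at most $d$, and all even Schatten norms are second-order cone representable. The proof reduces the problem to weighted homogeneous polynomials and exploits the arithmetic of their weights.

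## 1. Introduction

This article concerns exact conic formulations of convex polynomial programs. A set is *$k$-representable* if it is a linear image of the solution set of finitely many linear matrix inequalities of size at most $k\times k$. The least such $k$ is Averkov's semidefinite extension degree [3]. The case $k=2$ is second-order cone (SOC) representability. Throughout, $C$ denotes an absolute constant whose value may change.

The question comes from DC programming. A polynomial optimization problem is written as
$$\min\{g(x)-h(x):x\in\mathcal D\}\tag{DC}$$
with convex polynomials $g$ and $h$, and the algorithm DCA [15] solves the subproblems
$$\min\{g(x)-\nabla h(x^i)^{\top}x:x\in\mathcal D\}.\tag{S}$$

Niu, Le Thi and Pham [14] construct decompositions whose components are convex sums of squares (SOS). Their components are built from squares of affine functions by sums and powers, so they are SOC representable. They identify two further tasks: exploiting SOS structure in (S), and using undominated decompositions, from which no common non-affine convex part can be removed. However, undominated components have no special form, since every convex polynomial $f$ occurs in the undominated decomposition $f-0$. One therefore needs to know which cones suffice for an *arbitrary* convex polynomial.

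Helton and Nie [12] obtained semidefinite representations under SOS-convexity or positive curvature. For an SOS-convex polynomial of degree $d$ in $n$ variables, the standard representation has a block of size $\binom{n+d/2}{n}$; see [10]. Ahmadi and Hall [1] introduced subclasses whose convexity is certified by linear or SOC programs, and Ahmadi and Parrilo [2] showed that even convex quartics need not be SOS-convex. Slot, Steurer and Wiedmer [20] treat the approximate solution of convex polynomial programs.

Small blocks are a real restriction. Fawzi [9] proved that the $3\times3$ semidefinite cone is not SOC representable, and Averkov [3] proved that the block sizes form a strict hierarchy. Scheiderer [16] found convex semialgebraic sets with no semidefinite representation. The closest positive results are also his: closed convex semialgebraic sets in the plane are SOC representable [17], and so are compact ones with smooth boundary of strictly positive curvature [18].

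Our main results are the following.

**Theorem 1.1.** *Let $f$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$, where $d\ge2$.*

1. *If $d\le14$, then the epigraph of $f$ is SOC representable.*
2. *In general, it is $k$-representable for some $k\le C\log d$.*

**Theorem 1.2.** *Both conclusions hold for every compact convex semialgebraic set with nonempty interior and $C^\infty$ boundary whose tangent lines have contact order at most $d$.*

The theorem of [18] is the case $d=2$ of Theorem 1.2. We know of no earlier block bound independent of $n$, even for SOS-convex quartics. The results concern the size of the blocks and give no bound on their number.

The proof has three parts. (i) Section 2 states a reduction to weighted homogeneous *models*. (ii) Section 3 finds sparse SOS decompositions for these models. (iii) Sections 4 and 5 prove the reduction by induction on dimension. Section 6 derives the main theorems and their applications.

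We borrow the passage from factorizations to lifts from Gouveia, Parrilo and Thomas [11], and the use of tensor products of real closed fields from Scheiderer [17, 18]. Lemma 3.1 is due to Averkov and Scheiderer [4]. Lemma 2.1 adapts estimates of Bruna, Nagel and Wainger [7], and Lemma 5.1 is a non-Archimedean version of Schulz's normal form [19].

## 2. Conic representations based on SOS

### 2.1. The Bregman divergence

We work in either of two settings.

- **(P)** $f$ is a strictly convex polynomial of degree at most $d$, and $\Omega=B=\mathbb R^n$.
- **(N)** $f$ is convex, semialgebraic and $C^\infty$ near a closed ball $B$. At every point of $B$ and in every direction, some derivative of order between $2$ and $d$ is nonzero. The set $\Omega$ is a closed cube in the interior of $B$.

Write
$$D(x,y)=D_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y).$$

**Lemma 2.1.** *In setting (P), there is $1\le L\le Cd^4$ such that, for all $x,y,z\in B$,*
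$$D(y,x)\le LD(x,y),\qquad D(x,y)\le L\big(D(x,z)+D(y,z)\big),\tag{2.1}$$
$$\big(\sqrt{D(z,x)}-\sqrt{D(z,y)}\big)^2\le L^2D(x,y).\tag{2.2}$$
*In setting (N), these inequalities and $|x-y|^d\le LD(x,y)$ hold for some $L$ when $B$ is small enough, which we always assume.*

*Proof.* Put $v=x-y$ and $g(u)=v^\top\nabla^2f(y+uv)v\ge0$. In setting (P), Markov's inequality gives
$$\max_{[0,1]}g\le L\int_0^1u(1-u)g(u)\,du.$$
In setting (N), $g$ is a polynomial in $u$ of degree at most $d-2$ and norm at least a constant times $|v|^d$, plus $O(|v|^{d+1})$. Thus the same inequality holds on a small ball.

The quantities $D(x,y)$, $D(y,x)$ and $f(x)+f(y)-2f(\frac{x+y}2)$ are the integrals of $g$ against $1-u$, $u$ and $\min(u,1-u)$. All three lie between $L^{-1}\max g$ and $\max g$. The third is at most $D(x,z)+D(y,z)$. This proves (2.1) and the last assertion.

Along $w=y+uv$, the derivative of $D(z,w)$ is $(w-z)^\top\nabla^2f(w)v$. By Cauchy–Schwarz, its absolute value is at most $\sqrt{LD(z,w)g(u)}$. Integration gives (2.2). ∎

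### 2.2. Sums of squares of kernels

**Definition 2.2.** Let $X,Y$ be semialgebraic sets over a real closed field. A *kernel of rank at most $k$* is a function $\sum_{i=1}^ka_i(x)b_i(y)$, where the $a_i,b_i$ are semialgebraic and need not be continuous. The cone of finite sums of squares of such kernels is denoted by $\Sigma_k$.

Note that $\Sigma_1\Sigma_k\subset\Sigma_k$.

**Proposition 2.3.** *If $D\in\Sigma_k$ on $\Omega\times\Omega$, then the epigraph of $f|_\Omega$ is $k$-representable.*

*Proof.* Write $D=\sum_i(a_i(x)^\top b_i(y))^2$ with vectors of length $k$. Let $\mathcal L$ be the affine hull of the points $\big(x,f(x),(a_i(x)a_i(x)^\top)_i\big)$, $x\in\Omega$. For each $y\in\Omega$, the affine identity
$$r-f(y)-\nabla f(y)^\top(x-y)=\sum_i b_i(y)^\top M_ib_i(y)$$
holds for all $(x,r,(M_i))\in\mathcal L$. If $x\in\Omega$ and all $M_i$ are positive semidefinite, taking $y=x$ gives $r\ge f(x)$. The value $r=f(x)$ is attained, and adding a nonnegative slack gives the epigraph. ∎

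### 2.3. Models and the reduction theorem

**Definition 2.4.** A *model* is a real convex polynomial $F$, positive outside the origin, with positive even *orders* $m_1,\dots,m_n$ such that
$$F(\rho\circ z)=\rho F(z),\qquad \rho\circ z=(\rho^{1/m_j}z_j)_j,\quad\rho>0.$$
It is a *model of $f$* if it is a locally uniform limit of functions $z\mapsto\lambda D_f(c+Az,c)$, with $\lambda>0$, $c\in B$ and $A$ a matrix.

A model is strictly convex, because it contains no line in a sublevel set. Its degree is $\max_jm_j$. Its *profiles* are the functions
$$P(\rho)=D_F(\rho\circ z,z')=F(z)\rho+D_F(0,z')-\sum_\mu c_\mu\rho^{1/\mu},\qquad c_\mu=\sum_{j:\,m_j=\mu}z_j\partial_jF(z'),\tag{2.3}$$
where $z,z'\ne0$.

Let $\mathcal P$ be the real span of the functions $\rho^\alpha$, $\alpha\in\mathbb Q$, on $(0,\infty)$. Let $\mathcal C_k$ consist of sums of squares of elements of $\mathcal P$ with at most $k$ terms. If $P\in\mathcal C_k$, then $s'^2P(s^2/s'^2)\in\Sigma_k$.

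**Definition 2.5.** A model is *$(k,\varepsilon_0)$-sparse* if $P-Q\in\mathcal C_k$ for every profile $P$ and every $Q\in\operatorname{span}(1,\sqrt\rho,\rho)$ with $0\le Q\le\varepsilon_0P$.

**Theorem 2.6 (Reduction).** *Let $k\ge2$ and $0<\varepsilon_0\le1$. If all models of $f$ of degree at most $d$ are $(k,\varepsilon_0)$-sparse, then $D_f\in\Sigma_k$ on $\Omega\times\Omega$.*

## 3. Sparse decomposition techniques for models

### 3.1. Models with few orders

**Lemma 3.1 (see [4]).** *A nonnegative element of $\mathcal P$ with at most $2k$ terms belongs to $\mathcal C_k$.*

*Proof.* After a substitution and multiplication by a monomial, it is a polynomial $P(t)$. We may assume that it spans an extreme ray of the cone of polynomials nonnegative on $(0,\infty)$ with the given support. Suppose it has $r$ terms.

If $P$ had fewer than $r-1$ positive roots, counted with multiplicity, a non-proportional polynomial supported on the same terms would vanish to at least the same orders. Small multiples of it could be added with either sign, contradicting extremality. By Descartes' rule there are thus exactly $r-1$ positive roots.

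Their multiplicities are even, so $P=q^2h$, where $q$ has only positive roots and $2\deg q=r-1$. Multiplication by $t-a$, $a>0$, increases the number of coefficient sign changes. Hence $h$ has nonnegative coefficients. Finally, $q$ has at most $k$ terms. ∎

**Corollary 3.2.** *A model with at most $2k-3$ distinct orders greater than $2$ is $(k,1)$-sparse.*

This already covers quartics with $k=2$. For higher degrees we use the following arithmetic property. For a positive integer $q$, let $\Pi_q$ retain the coordinates with $m_j\mid q$ and set the others to zero.

**Lemma 3.3.** *Every model satisfies $F(\Pi_qz)\le F(z)$.*

*Proof.* Suppose a monomial of $F$ is linear in a discarded coordinate $z_j$ and otherwise contains only retained coordinates. Its weighted degree is $1$, so $1/m_j\in q^{-1}\mathbb Z$, a contradiction. Thus the derivatives in all discarded coordinates vanish at $\Pi_qz$. Convexity gives the result. ∎

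### 3.2. Decompositions of logarithmic size

Put $W(\rho)=(\sqrt\rho-1)^2$.

**Lemma 3.4.** *Let $M\ge2$. Suppose $P\in\mathcal P$ has exponents in $\{0,1\}\cup[1/M,1/2]$, its absolute coefficients sum to at most $M$, and $P\ge W$. Then $P\in\mathcal C_k$ for some $k\le C\log M$.*

*Proof.* Write $\rho=e^{-u}$ and $u^-=\max(-u,0)$, and fix an integer $J\ge2$. Call a function *small* if its absolute value is at most $C2^{-J}W$. We use
$$\min(1,u^2)e^{u^-}\le CW,\qquad \frac{(b|u|)^J}{J!}\le2^{-J}\min(1,u^2)e^{2b|u|}\quad(0<b\le\tfrac12).$$

For rational $0<a\le1/20$, define
$$\sigma_a=\sum_{i=J}^{2J}\binom{2J}{i}v^i(1-v)^{2J-i},\qquad v=\rho^{a/J}.$$
On $u\ge0$, this lies in $[0,1]$ and decreases with $a$. Estimating termwise, with $v-1\le v\log v$ for $v\ge1$, gives
$$|\sigma_a|\le4^Je^{-a|u|+3au^-},\qquad |1-\sigma_a|\le\frac{(4a|u|)^J}{J!}e^{2au^-}.$$
We obtain two estimates.

(a) The function $(1-\sigma_a)\rho^\alpha$ is small on $u\ge0$ if $\alpha\ge8a$, and small on $u\le0$ if $0\le\alpha\le1/2$.

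(b) Let $0\le\alpha\le1/2$ and $h=a/(8J)$. Interpolate $\beta\mapsto\rho^\beta$ at the $J$ nodes $h\lfloor\alpha/h\rfloor+ih$, $0\le i<J$, and evaluate at $\alpha$. The Lagrange remainder is at most
$$\frac{(a|u|/8)^J}{J!}e^{(1/2+a/8)u^-}.$$
Its product with $\sigma_a$ or $\sigma_{2a}$ is therefore small.

Set $a_l=2^{-l}/20$, and let $l_1\ge0$ be least with $8a_{l_1}\le1/M$. Define
$$\chi_0=\sigma_{a_0},\qquad\chi_l=\sigma_{a_l}-\sigma_{a_{l-1}}\ (1\le l\le l_1),\qquad\chi_{l_1+1}=1-\sigma_{a_{l_1}}.$$
These functions sum to $1$ and are nonnegative on $u\ge0$. Let $V_l$ be the span of $\rho^{ia_l/(8J)}$, $0\le i\le200J$.

For every $\alpha\in\{0\}\cup[1/M,1/2]$, the function $\chi_l\rho^\alpha$ differs from an element of $V_l$ by a small function. For $l=0$, use (b). For $1\le l\le l_1$, use (a) if $\alpha\ge16a_l$, and (b) otherwise. For $l=l_1+1$, use (a) if $\alpha>0$; the function $\chi_l$ itself belongs to $V_l$. Each error has at most $CJ$ terms.

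Write $P-W=P_*+c\rho$, where $P_*$ has exponents at most $1/2$. Put $P_0=\chi_0P_*+c\rho$, and $P_l=\chi_lP_*$ for $l\ge1$. By (a), up to $M$ times a small function:

- on $u\ge0$, each $P_l$ equals $\chi_l(P-W)$;
- on $u\le0$, $P_0$ equals $P-W$ and the other $P_l$ vanish.

Hence $P_l\ge-CM2^{-J}W$ everywhere.

Separate $P_l$ into its approximation in $V_l+\mathbb R\rho$ and the individual approximation errors. Add to each part a multiple of $W$ making it nonnegative. The total multiple needed is at most $CM2^{-J}$. Each part has at most $CJ$ terms, so Lemma 3.1 applies. Finally, choose $J\le C\log M$ so that the multiples, summed over the $l_1+2$ indices, total at most $1$. Since $P=W+\sum_lP_l$, the result follows. ∎

**Proposition 3.5.** *There is $k\le C\log d$ such that every model of degree at most $d$ is $(k,\frac12)$-sparse.*

*Proof.* Dilating $z,z'$ only rescales a profile and its argument. We may therefore assume $D_F(0,z)=D_F(0,z')=1$. Lemma 2.1 gives
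$$F(z),F(z')\le L,\qquad L^{-2}W\le P\le L^2(1+\rho).$$
By Lemma 3.3 and (2.1),
$$\Big|\sum_{\mu\mid q}c_\mu\Big|=\big|F(\Pi_qz)+1-D_F(\Pi_qz,z')\big|\le4L^2.$$
Möbius inversion yields $|c_q|\le4qL^2$. If $Q\in\operatorname{span}(1,\sqrt\rho,\rho)$ and $0\le Q\le P/2$, its coefficients are at most $CL^2$ in absolute value. Lemma 3.4 now applies to $2L^2(P-Q)$ with $M\le d^C$. ∎

### 3.3. Models of degree at most 14

**Lemma 3.6.** *There is an absolute $\gamma\in(0,1]$ such that every model of degree at most 14 satisfies*
$$\sum_jh(1/m_j)z_j\partial_jF(z)\ge\gamma h(\tfrac12)F(z)\tag{3.1}$$
*for every concave piecewise linear $h$ on $[0,1]$ with $h(0)=h(1)=0$.*

*Proof.* We first split off the variables of orders $2$, $10$ and $14$.

A term mixing variables of order $2$ with others is linear in the former. The Hessian in the other variables is positive semidefinite and affine in the former, hence independent of them. The mixed terms are thus bilinear, which their weights exclude.

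The total degree of any monomial in the variables of order $10$ is divisible by $5$, so it is $0$, $5$ or $10$. With the other variables fixed, the part of degree $5$ is the lowest nonconstant part of a convex polynomial. Its Hessian is odd and positive semidefinite, so this part vanishes. The same argument with the prime $7$ treats order $14$.

It remains to treat forms, and models with orders in $\{4,6,8,12\}$. Each $h$ is a nonnegative combination of $h_\theta(\alpha)=\min(\alpha,\theta)-\theta\alpha$. Define $c_\mu$ as in (2.3), with $z'=z$. By Euler's identity, the left side of (3.1) for $h_\theta$ is
$$\Gamma(\theta)=(1-\theta)F-\sum_\mu(1/\mu-\theta)_+c_\mu.$$
This is piecewise linear and vanishes at $0$ and $1$. It suffices to bound it below by a positive constant times $F$ at its possible breakpoints. For a form of degree $\mu$, we have $\Gamma(1/\mu)=(1-1/\mu)F$.

In the remaining case, $F$ is at most $F(z)$ at the points $\Pi_{12}z$, $\Pi_8z$ and $-\Pi_6z$. The gradient inequality at $z$ gives
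$$c_8\ge0,\qquad c_6+c_{12}\ge0,\qquad c_4+2c_6+c_8+c_{12}\ge0.$$
Since $24F=6c_4+4c_6+3c_8+2c_{12}$, we get $c_4\le6F$ and $3c_4+c_6\le12F$. Therefore
$$\Gamma(\tfrac14)=\tfrac34F,\qquad\Gamma(\tfrac16)\ge\tfrac13F,\qquad\Gamma(\tfrac18)\ge\tfrac38F,\qquad\Gamma(\tfrac1{12})=\frac{D_F(0,z)}{12}\ge\frac F{12L}.\qquad∎$$

**Proposition 3.7.** *There is an absolute $\varepsilon_0>0$ such that every model of degree at most 14 is $(2,\varepsilon_0)$-sparse.*

*Proof.* Put $N=840$. The elements $\rho^{i/N}(a+b\rho^{1/N})^2$, $0\le i\le N-2$, generate a closed subcone of $\mathcal C_2$. In its dual, the functionals given by positive log-convex sequences are dense. They have the form
$$\Lambda(\rho^\alpha)=\lambda\rho_1^\alpha e^{-h(\alpha)},$$
with $\lambda,\rho_1>0$ and $h$ as in Lemma 3.6. It suffices to show that $0\le Q\le P$ implies $\Lambda(Q)\le C\Lambda(P)$. By rescaling, assume $\lambda=\rho_1=1$.

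Put $z^h=(e^{-h(1/m_j)}z_j)_j$ and $\beta=1-e^{-h(1/2)}$. Integrating (3.1) along $t\mapsto z^{th}$ gives $F(z^h)\le e^{-\gamma h(1/2)}F(z)$. Hence
$$\Lambda(P)=F(z)-F(z^h)+D_F(z^h,z')\ge\gamma\beta F(z)+D_F(z^h,z').$$
By (2.1), $F(z')\le L^2(F(z)+D_F(z^h,z'))$. Thus $E:=\beta(F(z)+F(z'))\le C\Lambda(P)$.

The bounds $0\le Q\le P\le L(\rho F(z)+F(z'))$ show that all coefficients of $P$ and $Q$ are at most $C(F(z)+F(z'))$ in absolute value. Concavity gives $0\le h\le2h(\frac12)$, so $0\le1-e^{-h}\le2\beta$. Consequently,
$$\Lambda(Q)\le Q(1)+CE\le P(1)+CE\le\Lambda(P)+CE\le C\Lambda(P).\qquad∎$$

## 4. Local decomposition techniques

We use transfer, semialgebraic choice and cell decomposition over real closed fields [6].

### 4.1. Germs of kernels

Let $K\supset\mathbb R$ be real closed. An element of a real closed extension is *finite* if it is bounded by a real number. It then has a real standard part, denoted by $\operatorname{st}$. Write $a\asymp b$ if each absolute value is at most a real multiple of the other. A nonzero element is *new* if it is not $\asymp$ to any element of $K$. Finite new elements are infinitesimal.

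Call $K$ *maximal* if it is spherically complete for the valuation whose ring consists of the finite elements. Every $K$ has a maximal real closed extension [13, 8].

**Lemma 4.1.** *Let $K$ be maximal, and let $\|\cdot\|$ be a norm on a finite-dimensional $K$-space, with values in a real closed extension. Every nonzero vector extends to a basis $(e_j)$ such that*
$$\Big\|\sum\kappa_je_j\Big\|\asymp\max_j|\kappa_j|\,\|e_j\|\qquad\text{for each }(\kappa_j)\subset K.$$
*For a subspace of a real closed extension with its absolute value, $e_i/e_j$ is new whenever $i\ne j$.*

*Proof.* The span of a partial basis with this property is spherically complete. A vector outside it thus has a nearest point in it, up to $\asymp$. Adjoin the difference. If $e_i\asymp\kappa e_j$ in the last situation, subtracting $\operatorname{st}(e_i/\kappa e_j)\kappa e_j$ from $e_i$ contradicts the displayed property. ∎

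Fix ultrafilters of semialgebraic subsets of $X$ and $Y$. The germs of semialgebraic functions along them form real closed fields $R$ and $R'$. A *rectangle* is a product of members of the two ultrafilters. Germs of kernels on rectangles form the ring $\mathcal A=R\otimes_KR'$.

We write $\Phi=O(\Psi)$ if $|\Phi|\le M|\Psi|$ on some rectangle, with $M$ **real**. We write $\Phi=o(\Psi)$ if every real $M>0$ works on a suitable rectangle. Finally, $\Psi\succeq\Phi$ means $\Psi-\Phi\in\Sigma_2$.

**Lemma 4.2.** *A kernel $\Phi=O(1)$ of rank at most $k$ equals $a^\top b$ with finite $a\in R^k$ and $b\in R'^k$. In particular, $\Phi=\operatorname{st}\Phi+o(1)$ for a real number $\operatorname{st}\Phi$. If $\operatorname{st}\Phi>0$, then $\Phi\in\Sigma_1$.*

*Proof.* On a rectangle where $\Phi$ is bounded, take a basis $\varphi_j$ of the span of the functions $\Phi(\cdot,y)$. Choose points $x_i$ at which $|\det(\varphi_j(x_i))|$ is at least half its supremum. Cramer's rule gives
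$$\Phi(x,y)=\sum_i a_i(x)\Phi(x_i,y),\qquad|a_i|\le2.\tag{4.1}$$
This proves the first assertions.

The difference $\Phi-\operatorname{st}\Phi$ is a sum of products $\alpha(x)\beta(y)$ with one finite and one infinitesimal factor. By real rescaling, both factors are bounded by any prescribed real $\eta>0$. Now use
$$\eta^2+\alpha\beta=\tfrac12(\eta+\alpha)(\eta+\beta)+\tfrac12(\eta-\alpha)(\eta-\beta)\in\Sigma_1.\qquad∎$$

Expanding $(M+u)(\Psi+\Phi)+(M-u)(\Psi-\Phi)$ gives a useful consequence:
$$\Psi\succeq\pm\Phi,\quad u=O(1),\quad M>|\operatorname{st}u|\quad\Longrightarrow\quad M\Psi\succeq\pm u\Phi.\tag{4.2}$$

### 4.2. Second-order remainders

For the rest of this section, $K$ is maximal, and $s\in R$, $s'\in R'$ are positive new elements defining the same cut of $K$. Put $\delta=s-s'$. A relation holds *on the diagonal* if it holds at all points of some rectangle where $s=s'$.

Let $K_1$ be the field of germs of semialgebraic functions of one variable $t$ at this cut. It is the real closure of $K(t)$. Let $\mathcal A_1=K_1\otimes_KK_1\subset\mathcal A$ be the ring of kernels in $s,s'$. We record three facts.

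- Every positive real multiple of $t$ defines the same cut. Hence $s/s'$ takes every positive real value on every rectangle.
- Every nonzero $e\in K_1$ has the form $\kappa t^\alpha(1+o(1))$, with $\kappa\in K$ and $\alpha\in\mathbb Q$. Indeed, the value group of $K_1$ is the divisible hull of that of $K(t)$.
- If $e$ is finite, then $te'(t)=o(1)$. Otherwise the mean value theorem makes $e(2^it)$ unbounded in $i\in\mathbb N$. For general nonzero $e$, it follows that $te'/e=\alpha+o(1)$.

A *section* is a semialgebraic curve $x(t)$ with $s(x(t))=t$, defined on an interval around the cut; similarly for $y(t)$. Every member of either ultrafilter contains a section.

**Lemma 4.3.** *Let $\gamma\ge0$ be rational.*

1. *If $\theta\in\mathcal A_1$ is $O((s+s')^\gamma)$ on the region $s/s'\notin(\frac12,2)$, then $\theta=\sum_\lambda u_\lambda s^\lambda s'^{\gamma-\lambda}$, a finite sum with rational $\lambda\in[0,\gamma]$ and $u_\lambda=O(1)$ in $\mathcal A_1$.*
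2. *If $\theta\in\mathcal A_1$ vanishes on the diagonal, then $U\theta\in(s^{1/N}-s'^{1/N})\mathcal A_1$ for some $N$ and some $U=1+o(1)$ in $\mathcal A_1$.*
3. *If $\Phi\in\mathcal A$ is $O((s+s')^\gamma)$, then $\Phi=\sum_i u_i\theta_i$, with $u_i=O(1)$ and $\theta_i=O((s+s')^\gamma)$ in $\mathcal A_1$. If $\Phi$ vanishes on the diagonal, the $\theta_i$ can be chosen to do so.*

*Proof.* (1) By Lemma 4.1, write $\theta=\sum\kappa_{\alpha\beta}e_\alpha(s)e_\beta(s')$, using $r$ functions $e_\alpha=t^\alpha(1+o(1))$ with distinct exponents. Put $\mu_{\alpha\beta}=\kappa_{\alpha\beta}s^\alpha s'^\beta$.

If $s\ge s'$, evaluate $\theta$ at $(2^is,2^{-j}s')$ for $1\le i,j\le r$. The matrix expressing these values through the $\mu_{\alpha\beta}$ is an $o(1)$ perturbation of a tensor product of invertible real Vandermonde matrices. The case $s\le s'$ is symmetric. Thus $\mu_{\alpha\beta}=O((s+s')^\gamma)$ on a whole rectangle.

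Combine this bound with $\mu_{\alpha\beta}(s,s')=(s/s')^\alpha\mu_{\alpha\beta}(s',s')$. We obtain $\mu_{\alpha\beta}=O(s^\lambda s'^{\gamma-\lambda})$, where $\lambda$ is the point of $[0,\gamma]$ nearest to $\alpha$.

(2) Consider the elements $e\in K_1$ for which the assertion holds for $e(s)-e(s')$. They form a subfield containing $K$ and all rational powers of $t$.

Let $H$ be monic with finite coefficients in this subfield, and let $e\in K_1$ be a root lifting a simple real root of $\operatorname{st}H$. Subtract the equations $H(e)=0$ at $s$ and at $s'$. This expresses $(e(s)-e(s'))V$ through differences of the coefficients of $H$, where $V=O(1)$ and $\operatorname{st}V\ne0$. Thus $e$ belongs to the subfield.

The subfield is therefore henselian, with divisible value group and residue field $\mathbb R$. It is real closed [8], so it equals $K_1$. The differences $e(s)-e(s')$ generate the ideal of the diagonal in $\mathcal A_1$.

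(3) Apply the interpolation (4.1) on each fiber of $s$, choosing the points semialgebraically, and then on each fiber of $s'$. This gives
$$\Phi(x,y)=\sum_{i,j}a_i(x)b_j(y)\Phi(x_i(s),y_j(s')),\qquad|a_i|,|b_j|\le2,$$
with sections $x_i,y_j$ lying in a rectangle where the hypotheses hold. ∎

Take a smooth cell of least dimension in the first ultrafilter. A semialgebraic vector field on it defines a $K$-derivation $\mathfrak d$ of $R$, which acts on $\mathcal A$ through the first factor. Call it *radial* if $\mathfrak ds=s$.

**Proposition 4.4.** *Let $\mathfrak d$ be radial. Suppose $\Phi=o((s+s')^2)$ and both $\Phi$ and $\mathfrak d\Phi$ vanish on the diagonal. Then $\eta\delta^2\succeq\pm\Phi$ for every real $\eta>0$.*

*Proof.* Let $\mathcal M$ consist of the kernels $\Psi$ with $M\delta^2\succeq\pm\Psi$ for some real $M$. Let $\mathcal M_0$ consist of those for which every $M>0$ works. Let $\mathcal H$ be the real span of the kernels
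$$(s^{1/N}-s'^{1/N})^2s^\lambda s'^{2-2/N-\lambda},\qquad\lambda\in\mathbb Q\cap[0,2-2/N].$$
In terms of sufficiently high roots $\sigma,\sigma'$ of $s,s'$, such a kernel and $\delta^2$ are both $(\sigma-\sigma')^2$ times binary forms of the same degree. For $\delta^2$, all coefficients of the form are positive. Hence $\mathcal H\subset\mathcal M$. By (4.2), both $\mathcal M$ and $\mathcal H+\mathcal M_0$ are stable under multiplication by $O(1)$ kernels.

We first claim that every $\theta=O((s+s')^2)$ in $\mathcal A_1$ vanishing to second order on the diagonal belongs to $\mathcal H+\mathcal M_0$.

Applying Lemma 4.3(2) twice gives $U\theta=(s^{1/N}-s'^{1/N})^2V$. Part (1), applied to $V$, gives $U\theta\in\mathcal H+\mathcal M_0$. If $\theta\in\Sigma_2$, then $2U\theta\succeq\theta$, and therefore $\theta\in\mathcal M$.

In general, normalize $U$ to equal $1$ on the diagonal, and put $\epsilon=1-U$. By Lemma 4.2, $\epsilon=\sum a_i(s)(b_i(s)-b_i(s'))$ with finite $a_i,b_i\in K_1$. Polarization and Lemma 4.3(1) express $\epsilon^2\theta$ as a combination, with $O(1)$ coefficients, of kernels
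$$(b(s)-b(s'))^2s^\lambda s'^{2-\lambda},\qquad b\text{ finite},\quad0\le\lambda\le2.$$
These belong to $\mathcal M$ by the preceding special case. Thus $\theta=(1+\epsilon)U\theta+\epsilon^2\theta\in\mathcal M$. Then $\theta=U\theta+\epsilon\theta\in\mathcal H+\mathcal M_0$, proving the claim.

Now write $\Phi=\sum u_i\theta_i$ by Lemma 4.3(3). The elements $e_i(t)=t^{-1}\partial_s\theta_i(t,t)$ are finite, by part (1) and the derivative bound in $K_1$. The claim applies to $\theta_i-se_i(s)\delta$. Hence
$$\Phi-h\delta\in\mathcal H+\mathcal M_0,\qquad h=s\sum u_ie_i(s).$$
On the diagonal, $sh=\mathfrak d\Phi=0$. Apply part (3) to $h$ with $\gamma=1$, multiply by $\delta$, and use the claim again. We get $\Phi\in\mathcal H+\mathcal M_0$. Its $\mathcal H$-part is real, homogeneous and $o((s+s')^2)$, so it is zero. ∎

### 4.3. Extending squares from the diagonal

**Lemma 4.5.** *Given finitely many nonzero $\beta_i\in R$, there is a radial derivation with every $\mathfrak d\beta_i/\beta_i$ finite.*

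We call such a derivation *tame* on the $\beta_i$. Tameness on $b-\operatorname{st}b$, for finite nonreal $b$, implies $\mathfrak db=o(1)$.

*Proof.* Shrink the cell so that $s$ and the $\beta_i$ are smooth and nonzero, and $ds\ne0$. Define
$$\mu(x)=\min\big\{\max_i|d\beta_i(v)/\beta_i|:v\text{ tangent at }x,\ ds(v)=s\big\}.$$
If $\mu$ is finite, choose a semialgebraic minimizing vector field.

Otherwise every set $\{\mu>j\}$, $j\in\mathbb N$, belongs to the ultrafilter. Choose sections $x_j(t)$ in these sets, in one semialgebraic family. The functions $\beta_i(x_j(t))$ satisfy polynomial equations of degree bounded independently of $j$. Two terms in each equation must be comparable, so their leading exponents are bounded by some real $M$ independent of $j$. The tangent vector $tx_j'(t)$ then gives $\mu(x_j(t))\le M+1$, a contradiction for large $j$. ∎

The next lemma extends a square with zero radial derivative, without increasing the rank. Put $T=(s+s')(\sqrt s-\sqrt{s'})^2$, and note that $\delta^2\succeq T\succeq0$.

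**Lemma 4.6.** *Let $q=o(1)$ have rank at most $k$, where $k\ge2$. There is a finite subset of $R\setminus\{0\}$ with the following property. For every radial derivation tame on it and every real $\eta>0$, there are $S\in\Sigma_k$ and a real $\eta'\in[0,\eta]$ such that*
$$S=\eta'T+o((s+s')^2),$$
*and $S=s^2q^2$, $\mathfrak dS=0$ on the diagonal.*

*Proof.* We may assume that
$$q=\alpha(x)\beta(y)\hat q,\qquad\hat q=a^\top b=o(1),\qquad|a|\asymp|b|\asymp1,$$
with $\alpha,\beta$ finite and nonzero. Indeed, normalize the vectors from Lemma 4.2. If their scalar product is not $o(1)$, its square belongs to $\Sigma_1$. Then $q^2$ is a sum of squares of products $\alpha\beta$ with finite factors, one of them infinitesimal, and we treat these separately. If $\alpha=o(1)$, for example, write $\alpha\beta=\beta\,(\alpha,1)(1,0)^\top$.

Require tameness on $\alpha$ and on the nonzero coordinates of $a-\operatorname{st}a$. The matrix
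$$Z=\Big(\frac12+\frac{\mathfrak d\alpha}{\alpha}\Big)\hat q\,\frac{ab^\top}{|a|^2|b|^2}+\frac{a(\mathfrak da)^\top}{|a|^2}$$
has $o(1)$ entries. Choose a finite set $\mathcal E$ of real idempotent matrices spanning all $k\times k$ matrices, and write $Z=\sum_{E\in\mathcal E}\nu_EE$ with $\nu_E=o(1)$.

The kernels
$$q_{E,\pm}=a^\top\big(I-E+(s/s')^{\pm1/2}E\big)b$$
have rank at most $k$, because the middle matrix factors as $(I-E+s^{\pm1/2}E)(I-E+s'^{\mp1/2}E)$. On the diagonal, they equal $\hat q$ and have derivative $\mathfrak d\hat q\pm\frac12a^\top Eb$.

For a small real $p>0$, set
$$S=ss'\alpha^2\beta^2\Big[(1-2p|\mathcal E|)\hat q^2+\sum_{E,\pm}(p\mp\nu_E)q_{E,\pm}^2\Big].$$
By Lemma 4.2, $S\in\Sigma_k$. On the diagonal, $S=s^2q^2$ and
$$\mathfrak dS=2s^2\alpha^2\beta^2\hat q\Big[\Big(\frac12+\frac{\mathfrak d\alpha}\alpha\Big)\hat q+(\mathfrak da)^\top b-a^\top Zb\Big]=0.$$
Finally, $S=\eta'T+o((s+s')^2)$ with $\eta'=p\sum_E\operatorname{st}(\alpha\beta\,a^\top Eb)^2$. Take $p$ small enough. ∎

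## 5. Proof of the reduction theorem

### 5.1. Normal form

**Lemma 5.1.** *Let $K$ be maximal, let $R\supset K$ be real closed, and let $x\in\Omega(R)\setminus K^n$. There is $c\in B(K)$ such that, with $p(v)=D(c+v,c)$, the element $s=\sqrt{p(x-c)}$ is new.*

*Moreover, there are a basis $(e_j)$ of $K^n$ and a model $F$ of $f$, of degree at most $d$, with the following property. Put $w_j=2/m_j$. For every $\tau$ defining the same cut as $s$, the function*
$$G_\tau(z)=\tau^{-2}p\Big(\sum_j\tau^{w_j}z_je_j\Big)$$
*and its first two derivatives differ infinitesimally from those of $F$ at finite $z$. If $G_\tau(z)$ is finite, then $z$ is finite.*

*Proof.* First consider setting (P). Apply Lemma 4.1 to the span of $1,x_1,\dots,x_n$, starting with the vector $1$. This gives $c\in K^n$ such that every $K$-linear function of $x-c$ is zero or new. Strict convexity gives $s>0$.

Next apply Lemma 4.1 to $K^n$ with the gauge of $\{v:p(\pm v)\le s^2\}$. If $s$ is new, rescale the resulting basis so that $\|e_j\|\asymp s^{-w_j}$ with rational $w_j$. Otherwise the gauge is comparable to one defined over $K$, and we arrange the same relation with all $w_j=0$.

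By convexity, $0\le G_s\le1$ on a ball of positive real radius. Hence its coefficients are finite. Let $F$ be its standard part, which is convex and nonnegative. If $s$ is new, the coefficient of $z^\beta$ belongs to $Ks^{w^\top\beta-2}$, so it is infinitesimal unless $w^\top\beta=2$. Thus $F$ is weighted homogeneous in that case.

The zero set of $F$ is a linear subspace, since $F$ is a nonnegative convex polynomial vanishing at $0$. In both cases it is spanned by vectors supported on coordinates having a common weight. For any nonzero real vector $z$ with such a support, the basis property gives $\|\sum s^{w_j}z_je_j\|\asymp1$. Hence $F$ does not vanish on $\mathbb Rz$. It follows that $F$ is positive outside $0$. By convexity, finite values of $G_s$ occur only at finite points.

If $s$ were not new, the coordinates $z_j$ of $x-c$ would be finite and zero or new, hence infinitesimal. This contradicts $G_s(z)=1$. Thus $s$ is new.

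On the $j$th axis, $F$ is a positive monomial of even degree $m_j\le d$, so $w_j=2/m_j$. Transfer shows that $F$ is a model of $f$. The conclusions depend only on the cut of $s$.

In setting (N), $x-c$ is finite by Lemma 4.1, hence infinitesimal. So $c\in B(K)$ and $s$ is infinitesimal. Restrict the set defining the gauge by $c\pm v\in B$. Lemma 2.1 gives $|s^{w_j}e_j|=O(s^{2/d})$. The derivatives of $G_s$ of order $d+1$ are therefore $O(s^{2/d})$ at finite points. The preceding proof applies using its Taylor coefficients of order at most $d$. ∎

### 5.2. The induction

Theorem 2.6 is the case $K=\mathbb R$, $\varphi=\psi=0$ of the next proposition. The subtracted squares allow us to reserve terms that absorb errors.

**Proposition 5.2.** *Assume the hypotheses of Theorem 2.6. Let $K\supset\mathbb R$ be real closed, and let $X,Y\subset\Omega(K)$ and $\varphi:X\to K^l$, $\psi:Y\to K^l$ be semialgebraic. Suppose*
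$$|\varphi(x)-\psi(y)|^2\le\varepsilon D(x,y)\quad\text{on }X\times Y$$
*for a real $0\le\varepsilon<\varepsilon_0$. Then $\Theta=D-|\varphi-\psi|^2\in\Sigma_k$.*

*Proof.* We use induction on $\dim X$, simultaneously for all fields and all $l$.

**Step 1: localization.** We may assume that $K$ is maximal. Indeed, an identity over an extension involves finitely many parameters and descends by transfer.

It suffices to treat the germ at every pair of ultrafilters. Compactness then gives a finite cover by rectangles. Refine it to a partition into products, and extend the factors by zero.

Let $x,y$ denote the coordinate germs. If $x\in K^n$, then $\Theta$ is a nonnegative function of $y$ and belongs to $\Sigma_1$. This includes the case $\dim X=0$. Otherwise apply Lemma 5.1, and put $s'=\sqrt{p(y-c)}$.

If $s,s'$ define different cuts, an element of $K$ separates them. Since $s$ is new, either $s=o(s')$ or $s'=o(s)$. By (2.1), $\Theta$ is comparable to $s'^2$ or $s^2$, respectively. Lemma 4.2 gives $\Theta\in\Sigma_1$. We may thus assume that the cuts agree.

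**Step 2: the leading form.** By (2.1), $\varphi-\psi=O(s+s')$. Restrict $\psi$ to a section to obtain $e\in K_1^l$. Then $\varphi-e(s)=O(s)$ and $e(2t)-e(t)=O(t)$.

By Lemma 4.1, each coordinate of $e$ is an element of $K$ plus an element $\tilde e$ that is zero or new. A new element has nonzero leading exponent, so $\tilde e(2t)-\tilde e(t)\asymp\tilde e(t)$. After translating both maps by one vector of $K^l$, we therefore have $\varphi=O(s)$ and $\psi=O(s')$.

Define finite vectors $z,\zeta\in R^{n+l}$ by
$$x-c=\sum_{j\le n}s^{w_j}z_je_j,\qquad\zeta_j=s^{w_j-2}\partial_{e_j}p(x-c)\quad(j\le n),$$
$$w_{n+i}=1,\qquad z_{n+i}=\varphi_i/s,\qquad\zeta_{n+i}=-2\varphi_i/s.$$
Define $z',\zeta'$ in the same way from $y,\psi,s'$. Bars will denote standard parts.

The kernel $\Theta$ is the Bregman divergence of $p(v)-|u|^2$, evaluated at $(x-c,\varphi)$ and $(y-c,\psi)$. Hence
$$\Theta=A(x)s^2+A'(y)s'^2-\sum_js^{w_j}s'^{2-w_j}z_j\zeta_j',\tag{5.1}$$
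with $A,A'$ finite. Taking standard parts of the coefficients gives
$$\Theta_0=D_0-Q_0,\qquad0\le Q_0\le\varepsilon D_0.$$
Here $Q_0$ is a real quadratic form in $s,s'$, and $D_0=s'^2P(s^2/s'^2)$ for a profile $P$ of $F$. This profile is defined by the first $n$ coordinates of $\bar z$ and $\bar z'$, and $F$ equals $1$ at both points.

Suppose these two points differ. Their dilation orbits are disjoint, so $D_0$ is bounded below by a positive multiple of $s^2+s'^2$. Sparsity gives $\Theta_0-\eta(s^2+s'^2)\in\Sigma_k$ for some real $\eta>0$. By Lemma 3.1, $s^2+s'^2\succeq\pm s^\lambda s'^{2-\lambda}$ for rational $\lambda\in[0,2]$. Thus (4.2) absorbs the errors in (5.1), and $\Theta\in\Sigma_k$.

It remains to treat equal points. Then $Q_0(1,1)=0$, so $\bar z=\bar z'$ and $\bar\zeta=\bar\zeta'$. By (2.2), $D_0$ and $\Theta_0$ are bounded below by positive multiples of $\delta^2$. The form $\Theta_0$ has a double zero on the diagonal, and differentiating twice gives
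$$\kappa:=\sum_jw_j(2-w_j)\bar z_j\bar\zeta_j>0.$$
Sparsity now provides a real $\eta>0$ such that
$$\Theta_0-3\eta\delta^2\in\Sigma_k.\tag{5.2}$$

**Step 3: adjusting the scales.** Replacing $s$ by $\lambda s$ replaces $\zeta_j$ by $\lambda^{w_j-2}\zeta_j$. Since $\kappa\ne0$, the intermediate value theorem lets us choose $\lambda=1+o(1)$, and make a similar change of $s'$, so that
$$\sum_jw_j\bar z_j\zeta_j=\sum_jw_j\bar z_j\bar\zeta_j=\sum_jw_j\bar z_j\zeta_j'.\tag{5.3}$$
The common cut and all standard parts are unchanged. From now on we use these new scales.

Put
$$g_j=s(\zeta_j-\bar\zeta_j)-s'(\zeta_j'-\bar\zeta_j)=o(s+s').$$
We claim that $|g|^2=O(D)$. This is clear wherever $r=s'/s$ stays a fixed real distance from $1$, since there $D\asymp(s+s')^2$.

For $r$ near $1$, use the coordinates of $G_s$ for both points. Its Hessian is bounded on the segment joining them. By Cauchy–Schwarz and (2.1), the squared difference of its gradients is $O(D/s^2)$. Together with the hypothesis on $\varphi-\psi$, this gives
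$$\zeta_j-r^{2-w_j}\zeta_j'=O(\sqrt D/s)\qquad(1\le j\le n+l).$$
Multiply by $w_j\bar z_j$, sum, and use (5.3):
$$\sum_jw_j\bar z_j\zeta_j'(1-r^{2-w_j})=O(\sqrt D/s).$$
For $r$ in a small real neighborhood of $1$, the left side has absolute value at least $\kappa|1-r|/2$. Hence $\delta=O(\sqrt D)$ and $s(\zeta-\zeta')=O(\sqrt D)$. This proves the claim.

**Step 4: decomposition on the diagonal.** Choose real $\gamma>0$ and $\varepsilon'<\varepsilon_0$ such that
$$|\varphi-\psi|^2+\gamma|g|^2\le\varepsilon'D$$
on a rectangle. Over $K_1$, consider the fibers $s=t$ and $s'=t$ of its two factors. The first has dimension less than $\dim X$. Each $g_j$ is a function of $x$ minus a function of $y$. The induction hypothesis therefore applies to $\Theta-\gamma|g|^2$ on these fibers.

Divide the resulting squares by $t^2$, and use (4.1) to give them bounded factors. Their parameters are semialgebraic functions of $t$. Substitute $s$ for $t$ in the left factors and $s'$ in the right factors. The identity and the bounds hold for all $t$ in an interval around the cut. Thus
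$$\Theta-\gamma|g|^2=s^2\sum_iq_i^2\quad\text{on the diagonal},\tag{5.4}$$
where $q_i=O(1)$ has rank at most $k$. The left side is $o(s^2)$ on the diagonal, so $\operatorname{st}q_i=0$.

**Step 5: extension from the diagonal.** Choose a radial derivation tame on the sets required by Lemma 4.6 for the $q_i$, and on the nonzero coordinates of $z-\bar z$ and $\zeta-\bar\zeta$. Differentiating the Bregman divergence in its first argument gives, on the diagonal,
$$\mathfrak d\Theta=s^2\sum_j(\zeta_j-\zeta_j')(w_jz_j+\mathfrak dz_j)=s\sum_jg_j\big(w_j(z_j-\bar z_j)+\mathfrak dz_j\big).$$
The second equality uses (5.3). Also $\mathfrak dg_j=o(s)$. Therefore, on the diagonal,
$$\mathfrak d(\Theta-\gamma|g|^2)=s\sum_j\nu_jg_j\tag{5.5}$$
for some infinitesimal $\nu_j\in R$.

Lemma 4.6, summed over $i$, gives $S\in\Sigma_k$ with $S=\eta'T+o((s+s')^2)$ and $0\le\eta'\le\eta$. On the diagonal, $S=s^2\sum q_i^2$ and $\mathfrak dS=0$. Define $\Phi$ by
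$$\Theta=\Theta_0-\eta'T+S+\Big(\gamma|g|^2+\delta\sum_j\nu_jg_j\Big)+\Phi.\tag{5.6}$$
Then $\Phi=o((s+s')^2)$. By (5.4) and (5.5), both $\Phi$ and $\mathfrak d\Phi$ vanish on the diagonal. Proposition 4.4 gives $\Phi\succeq-\eta\delta^2$.

Each $g_j\pm\delta$ has rank at most $2$, so $g_j^2+\delta^2\succeq\pm2\delta g_j$. By (4.2), the bracket in (5.6) is $\succeq-\eta\delta^2$. Finally, $-\eta'T\succeq-\eta\delta^2$. Combining these three bounds with (5.2) proves $\Theta\in\Sigma_k$. ∎

## 6. Representations and applications

**Proof of Theorem 1.1.** If $f$ is affine on a segment, it is affine on the whole line. By convexity, it is affine with the same slope on every parallel line. Subtracting a linear function and removing such directions reduces the problem to setting (P), or to an affine function.

Apply Theorem 2.6 and Proposition 2.3, using Proposition 3.7 for part (1) and Proposition 3.5 for part (2). ∎

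**Proof of Theorem 1.2.** Near each boundary point, the set is the epigraph of a function in setting (N). The same propositions represent a compact piece
$$\{(x,r):x\in\Omega,\ f(x)\le r\le r_0\}$$
that lies in the set and contains a boundary neighborhood of the point. Finitely many pieces cover the boundary, and the set is their convex hull.

Convex hulls of finitely many nonempty compact $k$-representable sets are $k$-representable, by homogenizing their inequalities [5]. Compactness ensures that a piece with weight zero contributes only the zero vector. ∎

**Corollary 6.1.** *For every even $d\ge2$ and every matrix size, the Schatten $d$-norm of real matrices is SOC representable.*

*Proof.* The case $d=2$ is immediate. Let $d=2m\ge4$. By symmetric dilation and homogenization of the unit ball, it suffices to treat $f(X)=\operatorname{tr}X^d$ on symmetric matrices. Norms below are Frobenius norms, and constants may depend on $d$ and the matrix size.

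In an eigenbasis of $X$, the divided-difference formula gives $\nabla^2f(X)[V,V]\asymp\|X^{m-1}V\|^2$. The proof of Lemma 2.1 therefore yields
$$D(X+V,X)\asymp\max_{0\le u\le1}\|(X+uV)^{m-1}V\|^2\asymp\|X^{m-1}V\|^2+\|V\|^d.$$
For the second comparison, the extreme coefficients in $u$ give the lower bound. For the upper bound, expand into products of factors $X^aV$ and use Hölder's inequality
$$\|X^aV\|\le\|X^{m-1}V\|^{a/(m-1)}\|V\|^{1-a/(m-1)}.$$

Thus $f$ is strictly convex, and $D(X+tV,X)$ is uniformly comparable to $At^2+Bt^d$ with $A,B\ge0$. The restriction of any model to a coordinate axis inherits this property. Its order must be $2$ or $d$. Apply Corollary 3.2 with $k=2$, Theorem 2.6 and Proposition 2.3. ∎

In contrast, the spectral norm of $3\times3$ matrices is not SOC representable, by [9].

**Corollary 6.2.** *In (DC), let $g$ be convex on $\mathbb R^n$ and let $\mathcal D$ be SOC representable. All subproblems (S) are linear optimization problems over one fixed conic feasible set. They are SOC programs if $\deg g\le14$, and semidefinite programs with blocks of size $O(\log\deg g)$ otherwise.*

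*Proof.* Minimize $r-\nabla h(x^i)^\top x$ over $x\in\mathcal D$ and $r\ge g(x)$, and apply Theorem 1.1. ∎

In particular, every decomposition into globally convex quartics, undominated or not, has exact SOC subproblems over such a set $\mathcal D$.

## 7. Conclusions and Perspectives

The block size needed for a convex polynomial is bounded independently of the number of variables. Size two suffices through degree 14, and logarithmic size suffices in every degree. Both bounds rest on the reduction to models and on the divisibility inequality of Lemma 3.3.

Three questions are not settled here. (1) We do not determine the optimal degree threshold for SOC representability. The proof extends to any degree for which (3.1) holds with some $\gamma>0$. (2) We prove no lower bound matching $O(\log d)$. (3) The compactness argument gives no estimate of the number of blocks. For practical use in DCA, it would be valuable to identify classes of undominated components for which this number is polynomial in the dimension.
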